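\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rk}{\operatorname{rk}_+}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\LOC}{\mathrm{LOC}}
\newcommand{\eps}{\varepsilon}

\title{Linear Programs with No Small Extended Formulation\\ of Small Circuit Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
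Cole, Hertrich, Tao, and V\'egh gave a first order method for linear programming whose iteration bound is polynomial in a circuit imbalance measure of the constraint matrix and polylogarithmic in the inverse accuracy. Circuit imbalance depends on the formulation, and with enough extra variables it can always be reduced to~$1$. We show that polynomially many extra variables do not always suffice to make it polynomial.

Our example is the local marginal polytope with $n$ nodes and $n$ labels, which has a $0/\pm1$ description of polynomial size. Every extended formulation of it with $N$ variables and circuit imbalance $\kappa$ has $N\kappa\ge 2^{n^{\Omega(1)}}$. The formulation may use arbitrary real coefficients, and no symmetry is assumed. More generally, consider a linear program with fixed constraints whose objective depends affinely on the original cost vector, and which reproduces the optimum value up to $\delta$ for all costs in the unit cube. For every $\eps\in(0,1)$ there is a $\nu>0$ such that, for large $n$, every such program has $N^3\kappa^2\ge n^{-5}\min\{\delta^{-(1-\eps)},2^{n^\nu}\}$. We derive lower bounds for certain three-way transportation problems and finite horizon Markov decision processes as well. The proof uses a Tardos-type truncation of reduced costs to turn a well-conditioned formulation into a small nonnegative matrix factorization, and then shows that no such factorization exists.
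\end{abstract}

\section{Introduction}

This paper asks whether every linear program can be rewritten so that first order methods have a fast convergence guarantee on it. Let $P\subseteq\R^d$ be a polytope, and let $\Phi(c):=\min\{\pr cx\mid x\in P\}$. We consider rewritings of the form
\begin{equation}\label{eq:ref}
\begin{aligned}
\min\ &\omega(z)+\pr{c}{\pi(z)}\\
Az&=b\,,\\
z&\ge 0\,,
\end{aligned}
\end{equation}
where $A\in\R^{m\times N}$, $b\in\R^m$, and the maps $\pi:\R^N\to\R^d$ and $\omega:\R^N\to\R$ are affine. None of these may depend on $c$. We denote the feasible region by $Q$. We call \eqref{eq:ref} a \emph{$\delta$-reformulation} of $P$ if its optimum value is within $\delta$ of $\Phi(c)$ for every $c\in[-1,1]^d$. An \emph{extended formulation}, where $\pi(Q)=P$, is the case $\delta=0$, $\omega=0$.

First order methods (FOMs) are now used to solve very large linear programs \cite{pdlp}. Several of them converge linearly, at a rate governed by a condition number \cite{AHLL,Hinder,NNG}. Cole, Hertrich, Tao, and V\'egh \cite{CHTV} showed that this number can be taken to depend on the constraint matrix alone. For a program with $N$ bounded variables and $m$ equations, their method reaches accuracy $\delta$ in
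\begin{equation}\label{eq:chtv}
O\big(N^{1.5}m^2\|A\|_1^2\,\bar\kappa^3\big)
\end{equation}
gradient steps, up to a factor polylogarithmic in $1/\delta$ and the data. Here $\|A\|_1\ge1$, and $\bar\kappa$ is an upper bound on the \emph{circuit imbalance} $\kappa(A)$, the largest ratio between the absolute values of two nonzero entries of a support-minimal vector in $\ker(A)$.

The circuit imbalance is $1$ for totally unimodular matrices, but it is exponential for many natural formulations \cite{BCKLM}. This alone does not limit the method, because the formulation can be changed. Rescaling the columns may help greatly \cite{DHNV}, and extra variables are more powerful still. A polytope with $k$ vertices is the image of a simplex, and so has a formulation with $N=k$ and $\kappa=1$. A zonotope with $k$ generators has one with $N=2k$ and $\kappa=1$. In both cases all numerical difficulty moves into $\pi$, that is, into the cost vector, on which the running time depends only logarithmically. If this could always be done with polynomial $N$ and $\bar\kappa$, then \eqref{eq:chtv} would be a polynomial bound for all of linear programming.

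We show that it cannot be done. The \emph{local marginal polytope} $\LOC_n$ has variables $x_{v,i}$ and $x_{v,i,v',j}=x_{v',j,v,i}$ for distinct nodes $v,v'\in[n]$ and labels $i,j\in\{0,\dots,n-1\}$. It is defined by
\[
\sum_i x_{v,i}=1\,,\qquad \sum_j x_{v,i,v',j}=x_{v,i}\,,\qquad x\ge0\,.
\]
This is the standard relaxation for inference in pairwise graphical models and for constraint satisfaction with pairwise constraints \cite{WJ}. It has at most $n^4$ variables.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a $\nu>0$ such that the following holds for all sufficiently large $n$ and all $\delta\ge0$. Every $\delta$-reformulation of $\LOC_n$ with $N$ variables and constraint matrix $A$ satisfies
\[
N^3\,\kappa(A)^2\ \ge\ n^{-5}\min\big\{\delta^{-(1-\eps)},\,2^{n^\nu}\big\}\,.
\]
In particular, every extended formulation of $\LOC_n$ has $N\kappa(A)\ge2^{n^{\Omega(1)}}$.
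\end{theorem}

Hence, for $\delta\ge 2^{-n^\nu}$, the expression in \eqref{eq:chtv} is at least $\delta^{-(1-\eps)/2}/\mathrm{poly}(n)$ on every $\delta$-reformulation. A polynomial dependence on $1/\delta$ returns through the size or the condition number. The theorem allows unlimited time for finding the reformulation, and it covers all row operations and column rescalings. It also holds with $\kappa$ replaced by the Dikin--Stewart--Todd measure, the largest subdeterminant of an integer matrix, or the normalized Hoffman constant for box constraints (Section~\ref{sec:prelim}).

\paragraph{The obstruction is combinatorial.}
A large circuit imbalance might be caused by circuits that play no role in the polyhedron $Q$, or by an unfortunate choice of coefficients in $P$. For exact formulations we can exclude both explanations.

\begin{theorem}\label{thm:edge}
There is a $\nu>0$ such that the following holds for all sufficiently large $n$. Suppose $Q=\{z\in\R^N\mid Az=b,\ z\ge0\}$ has an affine image that is a polytope with the same face lattice as $\LOC_n$. Then $Q$ has an edge, possibly unbounded, whose direction $g$ has two nonzero entries with $N\,|g_i/g_j|\ge2^{n^\nu}$.
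\end{theorem}

\paragraph{Other linear programs.}
Network flows have $\kappa=1$. In Section~\ref{sec:further} we show that two of their simplest generalizations, $r\times s\times3$ transportation problems and finite horizon Markov decision processes, include instances with no small well-conditioned reformulation. We also show that Theorem~\ref{thm:main} survives, with $48N^4$ in place of $N^3$, if $\delta>0$ and $\omega$ is any closed separable convex function.

\paragraph{Scope.}
These are lower bounds on condition numbers, and therefore on guarantees that are polynomial in them. They are not lower bounds on the running time of every FOM. They do not apply to reformulations that use $c$ in an arbitrary way; such a reformulation could simply contain the answer. The exponent $\nu$ that we obtain is small. We do not know whether $N\kappa\le\mathrm{poly}(n,1/\delta)$ is attainable for $\LOC_n$.

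\subsection{Our approach}

The usual lower bounds on extended formulations show that the slack matrix of $P$ has large nonnegative rank \cite{Yan}. This fails here, because $\LOC_n$ has few facets. Comparing the sensitivities of the two programs does not work directly either, since $\pi$ may stretch distances by arbitrary factors.

We show instead that a well-conditioned formulation yields a small factorization of a \emph{different} matrix. Suppose that forcing a set $Z$ of coordinates to zero forces another coordinate $x_*$ to one. This is certified by a valid inequality $1-x_*\le\Gamma\sum_{e\in Z}x_e$, in which $\Gamma$ may have to be exponentially large. In the reformulation, the right hand side can be written using nonnegative reduced costs. Tardos's method \cite{Tardos}, and the variable fixing in \cite{CHTV}, rest on the fact that a reduced cost far above the current scale acts like an infinite one. We use this fact in the opposite direction: such a cost can be lowered to a threshold proportional to $\kappa$ without invalidating the inequality. In effect, $\Gamma$ is replaced by $\Lambda=4N^2\kappa^2$. As a result, the matrix $\Lambda X-1$ has small nonnegative rank, where $X$ counts the coordinates of $Z$ used by a given vertex.

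It remains to find an instance in which $\Gamma$ cannot be lowered much. We use a system of constraints describing paths through a layered graph, where paths may merge only at certain layers. A counting argument refutes the system, losing a factor $w$ at every merging layer. We construct locally consistent distributions which show that a loss of $w^{1-\eps}$ at every merging layer is unavoidable for all local arguments. A lifting argument converts this into a lower bound on nonnegative rank.

\subsection{Related work}

Running time bounds that depend only on the constraint matrix go back to Tardos \cite{Tardos} and to Vavasis and Ye \cite{VY}; see \cite{ENV} for a survey. These bounds are logarithmic in the condition number, so our results are no obstacle for them. Dadush, Huiberts, Natura, and V\'egh \cite{DHNV} showed how to approximately minimize $\kappa$ over column rescalings. Xiong and Freund \cite{XF} analyze an FOM through the level sets of a single instance; such cost-dependent parameters are outside our model.

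Borgwardt, Crawford, Kafer, Lee, and Morrison \cite{BCKLM} proved exponential lower bounds on $\kappa$ for specific formulations of graph problems. Borgwardt and Brugger \cite{BB} studied how circuits behave under projection. Fiorini and Pashkovich \cite{FP} proved exponential lower bounds for extended formulations by uncapacitated flows, which form a subclass of those with $\kappa=1$. The lower bounds of \cite{FMPTW,Rothvoss} hold for all formulations, and thus concern polytopes that have no small formulation at all. The local marginal polytope is known to be universal for linear programming \cite{PW}, which makes it a natural candidate for a hard instance. We do not use that result.

Our rank bound builds on ideas from complexity theory. Matrices of the form $X-1/\Lambda$ were studied by Hrube\v{s} \cite{Hrubes} in connection with monotone circuits; see also \cite{OP}. G\"o\"os et al.~\cite{GHJ} showed that low degree Sherali--Adams refutations of the sink-of-DAG principle need exponentially large coefficients. Our constraint system, and the idea of merging paths in stages, are adapted from their work. We give a different, explicit proof, whose nearly tight loss per stage produces the exponent $1-\eps$. It evaluates probabilities at an impossible parameter value, as in Grigoriev's knapsack bound \cite{Gri}. The passage from local distributions to nonnegative rank follows \cite{CLRS,GLMWZ,KMR} and uses the density-restoring partition of \cite{GPW}. We include a proof because we need an exponentially small error term.

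\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $x(Z)=\sum_{e\in Z}x_e$. For a vector $h$, the vectors $|h|$, $h^+$, and $h^-$ are its entrywise absolute value, positive part, and negative part, so that $h=h^+-h^-$. Subtracting a scalar from a matrix is also entrywise. The falling factorial is $(m)_k=m(m-1)\cdots(m-k+1)$. The \emph{nonnegative rank} $\rk(Y)$ is the least number of nonnegative rank one matrices that sum to $Y$.

\paragraph{Overview.}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:ideas} states the key results and derives Theorem~\ref{thm:main} from them. Their proofs are in Sections~\ref{sec:trunc}, \ref{sec:pointer}, and~\ref{sec:rank}. Section~\ref{sec:edge} proves Theorem~\ref{thm:edge}, and Section~\ref{sec:further} treats other linear programs and convex objectives.

\section{Circuit imbalances and reformulations}\label{sec:prelim}

A nonzero vector $g\in\ker(A)$ is \emph{elementary} if its support is inclusion-minimal among the nonzero vectors of $\ker(A)$. We let $\kappa(A)$ be the maximum of $|g_i/g_j|$ over elementary $g$ and $i,j\in\supp(g)$, with $\kappa(A)=1$ if the kernel is trivial. Thus
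\begin{equation}\label{eq:kappa}
\|g\|_\infty\le\kappa(A)\,|g_j|\qquad\text{for every elementary $g$ and every }j\in\supp(g)\,.
\end{equation}
A vector $g$ \emph{conforms} to $h$ if $g_jh_j>0$ for all $j\in\supp(g)$. We use two standard facts. The second is Farkas's lemma.

\begin{lemma}[\cite{Roc69}]\label{lem:conformal}
Every $h\in\ker(A)$ is a sum of elementary vectors that conform to $h$.
\end{lemma}

\begin{lemma}\label{lem:farkas}
Let $W$ be a linear subspace and $I$ a set of coordinates. A linear function that is nonnegative on the cone $\{h\in W\mid h_j\ge0\ \forall j\in I\}$ agrees on $W$ with $\sum_{j\in I}v_jh_j$ for some $v\ge0$.
\end{lemma}

\paragraph{Other forms and other measures.}
Suppose each variable is restricted to a closed interval, possibly unbounded. Shifting and reflecting variables, adding slacks for upper bounds, and splitting free variables gives the form \eqref{eq:ref}. This at most doubles $N$ and does not change $\kappa$. So the programs of \cite{CHTV} are covered.

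The Dikin--Stewart--Todd measure is at least $\kappa(A)$, and so is the largest absolute subdeterminant of a nonzero integer matrix $A$ \cite{DHNV,ENV}. Next, let $\theta$ be a Euclidean Hoffman constant that is valid for all feasible systems $Az=b'$, $0\le z\le u$. Take an elementary vector $g$ and $j\in\supp(g)$, and let $h$ be $g$ with its $j$-th entry set to zero. For $u=|h|$ and $b'=Ah^-$, the only solution is $h^-$. The point $h^+$ lies in the box and has residual at most $|g_j|\,\|A\|_2$. Hence $\|h\|_2\le\theta\|A\|_2|g_j|$, and $\kappa(A)\le\max\{1,\theta\|A\|_2\}$.

\paragraph{The geometry of a reformulation.}
Our definition refers only to optimum values. The next lemma translates it into a statement about points.

\begin{lemma}\label{lem:geometry}
Consider a $\delta$-reformulation of $P$, and let $r(z):=\omega(z)+\delta$.
\begin{enumerate}[(i)]
\item For every $z\in Q$ there is an $x\in P$ with $\|\pi(z)-x\|_1\le r(z)$. In particular, $r\ge0$ on $Q$.
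\item For every $x\in P$ there is a $z\in Q$ with $r(z)+\|\pi(z)-x\|_1\le2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ range over $[-1,1]^d$. For $z\in Q$ we have $r(z)\ge\Phi(c)-\pr{c}{\pi(z)}$ for all $c$. By LP duality,
\[
r(z)\ge\max_c\min_{x\in P}\pr{c}{x-\pi(z)}=\min_{x\in P}\|x-\pi(z)\|_1\,.
\]
For $x\in P$, again by LP duality,
\[
\min_{z\in Q}\big(r(z)+\|\pi(z)-x\|_1\big)=\max_c\min_{z\in Q}\big(r(z)+\pr{c}{\pi(z)-x}\big)\le\max_c\big(\Phi(c)-\pr cx\big)+2\delta\le2\delta\,.\qedhere
\]
\end{proof}

\section{Main ideas and key statements}\label{sec:ideas}

\subsection{From circuit imbalance to nonnegative rank}

\begin{definition}\label{def:test}
Let $P\subseteq\R^d_+$ be a polytope and $\Gamma\ge1$. A \emph{test system for $P$ with multiplier $\Gamma$} consists of a coordinate $*$, a point $x^0\in P$ with $x^0_*=1$, finitely many points $x^\alpha\in P$ with $x^\alpha_*=0$, and finitely many sets $Z_\beta\subseteq[d]\setminus\supp(x^0)$, such that
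\begin{equation}\label{eq:valid}
1-x_*\le\Gamma\cdot x(Z_\beta)\qquad\text{for all $x\in P$ and all $\beta$}\,.
\end{equation}
Its \emph{intersection matrix} is $X(\alpha,\beta):=|\supp(x^\alpha)\cap Z_\beta|$.
\end{definition}

By \eqref{eq:valid}, all entries of $X$ are at least $1$. In the next theorem, $\Gamma$ restricts the accuracy but does not appear in the conclusion. The proof is in Section~\ref{sec:trunc}.

\begin{theorem}\label{thm:trunc}
Let $P\subseteq\R^d_+$ have a test system with multiplier $\Gamma$ and intersection matrix $X$. Suppose $P$ has a $\delta$-reformulation with $N$ variables and circuit imbalance $\kappa$, where $24\,\delta\,\Gamma dN\le1$. Then
\[
\rk\big(4N^2\kappa^2X-1\big)\le 2N^2+d+2\,.
\]
\end{theorem}

\subsection{The pointer system}\label{sec:system}

The system has three integer parameters: an even $D\ge6$, a number $K\ge2$, and a number $H$ with $1\le H\le D$. We set
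\[
L:=2D+1\,,\qquad T:=HL\,,\qquad M:=4DK\,,\qquad w:=4DM=16D^2K\,.
\]
The node set $V$ is divided into layers $0,1,\dots,T+1$. Layer $0$ contains only the \emph{source}, layer $T+1$ contains only the \emph{sink}, and every other layer has $w$ nodes. Layers $1,\dots,T$ are grouped into $H$ \emph{stages} of $L$ consecutive layers. The first layer of a stage is its \emph{entry layer}.

The \emph{state} of a node says whether it is \emph{idle} or \emph{active}. The source is always active and the sink is always idle. The state of an active node also names a \emph{successor} in the next layer. Unless the node is the source or lies in an entry layer, it further names a \emph{predecessor} in the previous layer. For every node $v$ and every node $v'$ in the next layer, there is one constraint:
\begin{quote}
If $v$ is active and names $v'$ as its successor, then $v'$ is active and, unless $v'$ lies in an entry layer, $v'$ names $v$ as its predecessor.
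\end{quote}
Following successors from the source shows that every assignment of states violates a constraint.

A node has at most $w^2+1$ states. Let $\Sigma$ be a vector space over $\mathbb{F}_2$ with $w^2<|\Sigma|\le2w^2$. For each node, fix a surjection from $\Sigma$ onto its states, and read elements of $\Sigma$ as states through this map. For $y\in\Sigma^V$, let $\viol(y)\ge1$ be the number of violated constraints. Since $w\le|V|\le4D^2w\le w^2/8$, we have
\begin{equation}\label{eq:R}
w^3\le R\le w^4\qquad\text{for }R:=|V|\,|\Sigma|\,.
\end{equation}

A \emph{$D$-local distribution} is a family of probability distributions on $\Sigma^I$, one for each $I\subseteq V$ with $|I|\le D$, that is consistent under taking marginals. It assigns an expectation $\pE[F]$ to every function $F$ of at most $D$ nodes. We write $\pE[\viol]$ for the sum of the violation probabilities of all constraints. The following lemma is proved in Section~\ref{sec:pointer}.

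\begin{lemma}\label{lem:local}
There is a $D$-local distribution with $\pE[\viol]\le wK^{-H}$.
\end{lemma}

Let $q\ge w^{64}$ be an integer. For a \emph{labeling} $\alpha\in[q]^V$ and a \emph{table} $\beta\in\Sigma^{V\times[q]}$, define $\beta[\alpha]\in\Sigma^V$ by $\beta[\alpha]_v:=\beta(v,\alpha_v)$. The \emph{violation matrix} is
\[
X(\alpha,\beta):=\viol(\beta[\alpha])\,.
\]
In Section~\ref{sec:rank} we deduce the following bound from Lemma~\ref{lem:local}.

\begin{theorem}\label{thm:rank}
If $1\le\Lambda\le K^H/(2w)$, then the violation matrix satisfies $\rk(\Lambda X-1)\ge w^D$.
\end{theorem}

\subsection{A test system for the local marginal polytope}

\begin{lemma}\label{lem:loc}
Let $q=n-1\ge w^{64}$. Then $\LOC_n$ has a test system with multiplier $w^H$ whose intersection matrix is the violation matrix, and whose points $x^0$ and $x^\alpha$ are vertices.
\end{lemma}
\begin{proof}
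Identify $V$ with a subset of $[n]$. Every assignment of labels to $[n]$ gives a $0/1$ vertex of $\LOC_n$. Let $x^0$ give label $0$ to all nodes. Let $x^\alpha$ give label $\alpha_v$ to each $v\in V$ and label $0$ to the other nodes. Let $*$ be the coordinate $(\text{source},0)$.

Given a table $\beta$, read the pair $(v,i)$ as the state $\beta(v,i)$ if $i\ge1$. Read it as idle if $i=0$, even when $v$ is the source. Let $Z_\beta$ consist of the coordinates $(v,i,v',j)$ such that $v'$ is in the layer after $v$ and the readings of $(v,i)$ and $(v',j)$ violate the constraint of $(v,v')$. This constraint holds whenever $v$ is idle, so $Z_\beta$ avoids $\supp(x^0)$. By construction, $|\supp(x^\alpha)\cap Z_\beta|=\viol(\beta[\alpha])$.

It remains to check \eqref{eq:valid}. Fix $x\in\LOC_n$. Let $\sigma_\ell$ be the sum of $x_{v,i}$ over the pairs $(v,i)$ in layer $\ell$ that are read as active. Then $\sigma_0=1-x_*$ and $\sigma_{T+1}=0$. Let $Z^\ell_\beta$ be the part of $Z_\beta$ between layers $\ell$ and $\ell+1$.

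By the defining equations of $\LOC_n$, the number $\sigma_\ell$ is the sum of the terms $x_{v,i,v',j}$ in which $v$ lies in layer $\ell$ and $(v,i)$ names $v'$ as its successor. In each such term outside $Z_\beta^\ell$, the pair $(v',j)$ is active. For fixed $v$ and $(v',j)$, these terms sum to at most $x_{v',j}$. If $\ell+1$ is not an entry layer, then $v$ must be the predecessor named by $(v',j)$, and so
\[
\sigma_\ell\le\sigma_{\ell+1}+x(Z^\ell_\beta)\,.
\]
If $\ell+1$ is an entry layer, there are at most $w$ choices of $v$, and so $\sigma_\ell\le w\,\sigma_{\ell+1}+x(Z^\ell_\beta)$. There are $H$ entry layers, and hence $\sigma_0\le w^Hx(Z_\beta)$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial for $\delta>1$, so let $\delta\le1$. Put $t:=\lceil4/\eps\rceil$ and $K:=D^t$. Then $w=16D^{t+2}\le D^{t+4}$, and therefore $K\ge w^{1-\eps}$. Let $D$ be the largest even integer with $w^{64}\le n-1$. For large $n$ we have $D\ge\max\{6,n^\nu\}$, where $\nu:=1/(65(t+2))$. Also, $192w^2\le n$.

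Consider a $\delta$-reformulation, and write $\kappa=\kappa(A)$. If $24\delta n^4Nw>1$, then $N\ge n^{-5}\delta^{-1}$ and we are done. Otherwise, let $H$ be the largest integer in $[D]$ with $24\delta n^4Nw^H\le1$. By Lemma~\ref{lem:loc} and Theorem~\ref{thm:trunc}, the violation matrix satisfies
\[
\rk(4N^2\kappa^2X-1)\le2N^2+n^4+2\,.
\]
If the right hand side is at least $w^D$, then $N\ge2^D$ for large $n$, and we are done. Otherwise, Theorem~\ref{thm:rank} gives
\[
N^2\kappa^2>\frac{K^H}{8w}\,.
\]
If $H=D$, this is at least $2^D/n$, as required. If $H<D$, the maximality of $H$ gives $w^H>(24\delta n^4Nw)^{-1}$. Hence
\[
K^H\ge w^{H(1-\eps)}\ge\frac{\delta^{-(1-\eps)}}{24n^4Nw}\,,\qquad\text{and so}\qquad N^3\kappa^2\ge\frac{\delta^{-(1-\eps)}}{192\,n^4w^2}\ge n^{-5}\delta^{-(1-\eps)}\,.\qedhere
\]
\end{proof}

\section{Proof of the truncation theorem}\label{sec:trunc}

In this section we prove Theorem~\ref{thm:trunc}. Set $\eta:=4\delta\Gamma d$. The hypothesis says that $\eta N\le1/6$.

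\paragraph{Reduced costs.}
With $r$ as in Lemma~\ref{lem:geometry}, define the affine functions
\[
f_e(z):=\pi_e(z)+r(z)\quad(e\in[d])\,,\qquad\varphi(z):=1-\pi_*(z)-r(z)\,.
\]
For $z\in Q$, the point $x$ from Lemma~\ref{lem:geometry}(i) satisfies $x_e\le f_e(z)$ and $\varphi(z)\le1-x_*$. Hence, for all $z\in Q$ and all $\beta$,
\begin{equation}\label{eq:onQ}
f_e(z)\ge0\,,\qquad\varphi(z)\le1\,,\qquad\varphi(z)\le\Gamma\sum_{e\in Z_\beta}f_e(z)\,.
\end{equation}
Let $z^0,z^\alpha\in Q$ be the points that Lemma~\ref{lem:geometry}(ii) gives for $x^0,x^\alpha$. Then
\begin{equation}\label{eq:points}
\begin{aligned}
|\varphi(z^0)|&\le2\delta\,, &\qquad f_e(z^0)&\le2\delta\quad\text{for }e\notin\supp(x^0)\,,\\
\varphi(z^\alpha)&\ge1-2\delta\,, &\qquad f_e(z^\alpha)&\le2\delta\quad\text{for }e\notin\supp(x^\alpha)\,.
\end{aligned}
\end{equation}
Apply LP duality to $\min_Qf_e$, which is nonnegative. We obtain a vector of reduced costs $\rho_e\in\R^N_+$ with $f_e(z)=\min_Qf_e+\pr{\rho_e}{z}$ for all $z\in Q$. In particular, $\pr{\rho_e}{z}\le f_e(z)$ on $Q$. We denote the linear part of $\varphi$ by $\lambda$.

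\paragraph{Truncation.}
The entries of $z^0$ may have very different magnitudes, so we treat each scale separately. Let $S:=\supp(z^0)$. For $i\in S$, define a cone of feasible directions at $z^0$ and truncated reduced costs by
\[
C_i:=\{h\in\ker(A)\mid h_j\ge0\text{ whenever }z^0_j<z^0_i\}\,,\qquad \rho^i_{e,j}:=\min\Big\{\Gamma\rho_{e,j},\ \frac{2\kappa}{z^0_i}\Big\}\,.
\]
Let $\gamma(h):=\sum_{j\in S}h_j^-/z^0_j$.

\begin{lemma}\label{lem:trunc}
For all $i\in S$, all $h\in C_i$, and all $\beta$,
\[
s_i(h,\beta):=\sum_{e\in Z_\beta}\pr{\rho^i_e}{|h|}+\eta\,\gamma(h)-\lambda(h)\ \ge\ 0\,.
\]
Moreover, there are vectors $v^{i,\beta}\in\R^{2N}_+$ with $s_i(h,\beta)=\pr{v^{i,\beta}}{(h^+,h^-)}$ for all $h\in C_i$.
\end{lemma}
\begin{proof}
The function $s_i(\cdot,\beta)$ is additive over a conformal decomposition of $h$, and the terms of such a decomposition lie in $C_i$. By Lemma~\ref{lem:conformal}, it suffices to prove the inequality for elementary $h$. If $h\ge0$, then the ray from $z^0$ in direction $h$ stays in $Q$. Since $\varphi\le1$ on $Q$, we get $\lambda(h)\le0$, and the inequality holds. So assume that $h$ has a negative entry. Then $\gamma(h)>0$.

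\emph{Case 1: $\rho^i_{e,j}=2\kappa/z^0_i$ for some $e\in Z_\beta$ and $j\in\supp(h)$.}
By the definition of $C_i$, the point $z^0+(z^0_i/\|h\|_\infty)h$ lies in $Q$. Moving there from $z^0$ increases $\varphi$ by at most $1+2\delta\le2$. Using \eqref{eq:kappa},
\[
\lambda(h)\le\frac{2\|h\|_\infty}{z^0_i}\le\frac{2\kappa|h_j|}{z^0_i}=\rho^i_{e,j}|h_j|\,.
\]

\emph{Case 2: $\rho^i_{e,j}=\Gamma\rho_{e,j}$ for all $e\in Z_\beta$ and $j\in\supp(h)$.}
The point $z=z^0+h/\gamma(h)$ lies in $Q$. By \eqref{eq:onQ} and \eqref{eq:points},
\[
\frac{\lambda(h)}{\gamma(h)}=\varphi(z)-\varphi(z^0)\le\Gamma\sum_{e\in Z_\beta}\Big(2\delta+\frac{\pr{\rho_e}{h}}{\gamma(h)}\Big)+2\delta\le\eta+\frac{1}{\gamma(h)}\sum_{e\in Z_\beta}\pr{\rho^i_e}{|h|}\,.
\]
This proves the inequality in both cases.

For the second statement, consider the cone of pairs $(p,p')\in\R^{2N}_+$ such that $A(p-p')=0$ and $p'_j=0$ whenever $z^0_j<z^0_i$. On this cone, the linear function
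\[
\sum_{e\in Z_\beta}\pr{\rho^i_e}{p+p'}+\eta\sum_{j\in S}\frac{p'_j}{z^0_j}-\lambda(p-p')
\]
is at least $s_i(p-p',\beta)\ge0$. At $(p,p')=(h^+,h^-)$ it equals $s_i(h,\beta)$. Now apply Lemma~\ref{lem:farkas}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Fix $\alpha$, and write $\Delta:=z^\alpha-z^0$ as a sum of conforming elementary vectors. Note that $\Delta\ge-z^0$. Discard the nonnegative terms; as above, they have $\lambda\le0$. Assign each remaining term $g$ to an index $i\in S$ that minimizes $z^0_i$ subject to $g_i<0$. Let $h^{\alpha,i}$ be the sum of the terms assigned to $i$. Then $h^{\alpha,i}\in C_i$.

The absolute values of the $i$-th entries of these terms sum to at most $\Delta_i^-\le z^0_i$. So \eqref{eq:kappa} gives the first of the following bounds. The others follow from conformity and \eqref{eq:points}:
\begin{equation}\label{eq:h}
\|h^{\alpha,i}\|_\infty\le\kappa z^0_i\,,\quad\ \sum_{i}|h^{\alpha,i}|\le z^\alpha+z^0\,,\quad\ \sum_{i}\gamma(h^{\alpha,i})\le N\,,\quad\ \sum_{i}\lambda(h^{\alpha,i})\ge1-4\delta\,.
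\end{equation}
Define
\[
\psi_e(\alpha):=\sum_{i\in S}\pr{\rho^i_e}{|h^{\alpha,i}|}\,,\qquad\psi(\alpha):=\sum_{i\in S}\big(\lambda(h^{\alpha,i})-\eta\,\gamma(h^{\alpha,i})\big)\,.
\]
By Lemma~\ref{lem:trunc}, the matrix
\[
Y(\alpha,\beta):=\sum_{i\in S}s_i(h^{\alpha,i},\beta)=\sum_{e\in Z_\beta}\psi_e(\alpha)-\psi(\alpha)
\]
has nonnegative rank at most $2N|S|\le2N^2$.

The truncation and \eqref{eq:h} give $\psi_e(\alpha)\le2N^2\kappa^2$ for every $e$. If $e\notin\supp(x^\alpha)\cup\supp(x^0)$, then \eqref{eq:points} gives the stronger bound $\psi_e(\alpha)\le\Gamma\pr{\rho_e}{z^\alpha+z^0}\le4\delta\Gamma$. Finally, $4\delta\le\eta\le\eta N\le1/6$ implies $\psi(\alpha)\ge1-4\delta-\eta N\ge\frac12+\eta$. Therefore, in the identity
\begin{align*}
2N^2\kappa^2X(\alpha,\beta)-\tfrac12={}&Y(\alpha,\beta)+\sum_{e\notin\supp(x^0)}\one[e\in Z_\beta]\Big(2N^2\kappa^2\,\one[x^\alpha_e>0]+4\delta\Gamma-\psi_e(\alpha)\Big)\\
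&+4\delta\Gamma\big(d-|Z_\beta|\big)+\big(\psi(\alpha)-\eta-\tfrac12\big)\,,
\end{align*}
each of the at most $d+2$ terms after $Y$ is a nonnegative matrix of rank at most one. Multiplying by $2$ completes the proof.
\end{proof}

\section{Analysis of the pointer system}\label{sec:pointer}

In this section we prove Lemma~\ref{lem:local}. It suffices to construct local distributions on states, since each state can then be replaced by a fixed preimage in $\Sigma$.

\paragraph{Random paths.}
For $\mathbf m=(m_1,\dots,m_H)\in\{D,\dots,w\}^H$, sample an assignment by the following independent choices.
\begin{itemize}
\item In each layer of stage $s$, activate a uniformly random set of $m_s$ nodes.
\item Between consecutive layers of the same stage, choose a uniformly random bijection of the active nodes. It defines their successors and predecessors.
\item In each entry layer, choose one uniformly random active node. All active nodes of the previous layer name it as their successor.
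\end{itemize}
The active nodes of layer $T$ name the sink. These $m_H$ pointers cause the only violations. We will show that the probabilities of small events are polynomials in $\mathbf m$, and then evaluate these polynomials at points where the later stages have \emph{no} paths.

\paragraph{The polynomials.}
Let $\tau$ be an assignment of states to at most $D$ nodes. For $1\le\ell\le T$, a \emph{link into layer $\ell$} is a pair of nodes in layers $\ell-1$ and $\ell$, one of which names the other in $\tau$. There are at most $2D<L$ links. A node in layers $1,\dots,T$ is \emph{lit} if $\tau$ makes it active or it belongs to a link. It is \emph{dark} if $\tau$ makes it idle.

Call $\tau$ \emph{coherent} if no node is both lit and dark, the links into each entry layer share their node in that layer, and the links into each other layer form a matching. An incoherent $\tau$ has probability zero, and we set $P_\tau:=0$.

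For coherent $\tau$, let $a_\ell$ and $o_\ell$ be the numbers of lit and dark nodes in layer $\ell$. Let $k_\ell\le a_\ell$ be the number of nodes of lay $\ell$ that belong to a link into layer $\ell$. Each node assigned by $\tau$ makes at most three nodes lit or dark, and at most one in each layer. Hence $a_\ell+o_\ell\le D$ and $\sum_\ell(a_\ell+o_\ell)\le3D$.

The sample agrees with $\tau$ exactly when the lit nodes are active, the dark nodes are idle, and the links are chosen. In a layer with $m\ge D$ active nodes, the first two conditions hold with probability $(m)_{a_\ell}(w-m)_{o_\ell}/(w)_{a_\ell+o_\ell}$. Given active sets that meet these conditions, the links into layer $\ell$ are chosen with probability $1/(m)_{k_\ell}$. This includes entry layers, where $k_\ell\in\{0,1\}$. Thus the probability of $\tau$ is
\begin{equation}\label{eq:poly}
P_\tau(\mathbf m):=\prod_{s=1}^Hp_s(m_s)\,,\qquad p_s(m):=\prod_{\ell\text{ in stage }s}\Bigg(\frac{(w-m)_{o_\ell}}{(w)_{a_\ell+o_\ell}}\prod_{i=k_\ell}^{a_\ell-1}(m-i)\Bigg)\,.
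\end{equation}
This is a polynomial of degree at most $3D$. The following identities hold on the grid $\{D,\dots,w\}^H$.
\begin{enumerate}[(a)]
\item $P_\emptyset=1$.
\item If $\tau$ assigns fewer than $D$ nodes and $v$ is another node, then $P_\tau$ is the sum of $P_{\tau'}$ over the extensions $\tau'$ of $\tau$ to $v$.
\item The sum of $P_\tau$, over all constraints and all assignments $\tau$ of their two nodes that violate them, equals $m_H$.
\end{enumerate}
The grid has more than $3D$ values in each coordinate, so (a)--(c) are polynomial identities.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $0\le t\le H$, let $\mathbf m^t:=(M,\dots,M,0,\dots,0)$, with $t$ entries equal to $M$. Define
\[
\mu(\tau):=\frac{\sum_{t=0}^HK^{-t}P_\tau(\mathbf m^t)}{\sum_{t=0}^HK^{-t}}\,.
\]
By (a) and (b), these numbers are normalized and consistent. By (c), they give $\pE[\viol]\le MK^{-H}\le wK^{-H}$. It remains to show that $\mu(\tau)\ge0$ for every coherent $\tau$.

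All factors of $p_s(M)$ are positive. We claim that
\begin{equation}\label{eq:ratio}
p_s(0)\ge-\,p_s(M)/K\qquad\text{for every stage }s\,.
\end{equation}
If $p_s$ has no factor $m-i$ from the inner product in \eqref{eq:poly}, then $p_s(0)>0$. Otherwise, compare the absolute values of the factors at $m=0$ and $m=M$. Each factor $m-i$ has $i<D$, and its ratio is $i/(M-i)\le1/(2K)$. There are also at most $D$ factors $w-m-j$, with $j<D$. Each has ratio $1+M/(w-M-j)\le1+1/(2D)$, so together they contribute less than $2$. This proves \eqref{eq:ratio}.

Let $s$ be the last stage that contains a lit node, with $s=0$ if there is none. Every later stage $s'$ has $p_{s'}(0)=1$. Hence $P_\tau(\mathbf m^t)>0$ for $t\ge s$. If $s\ge1$, then \eqref{eq:ratio} gives
\[
K^{-(s-1)}P_\tau(\mathbf m^{s-1})+K^{-s}P_\tau(\mathbf m^{s})\ge0\,.
\]
Each remaining term has $t\le s-2$ and contains the factor $p_{s-1}(0)\,p_s(0)$. We show that this factor is zero.

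Suppose not, and let $\ell$ be a layer of stage $s-1$ or $s$ with $a_\ell>0$. Then $k_\ell>0$, as otherwise \eqref{eq:poly} would have the factor $m$ for this layer. So there is a link into layer $\ell$, and $a_{\ell-1}>0$ unless $\ell=1$. Start at a lit node of stage $s$ and repeat this step. We obtain a link into each of the $L$ layers of stage $s-1$. This is a contradiction, because there are fewer than $L$ links.
\end{proof}

\section{Proof of the rank bound}\label{sec:rank}

We turn the local distribution of Lemma~\ref{lem:local} into a linear functional on matrices. It will be negative on $\Lambda X-1$, and almost nonnegative on every nonnegative rank one matrix.

For $u\in\Sigma^V$, let $\chi_u(y):=(-1)^{\sum_v\pr{u_v}{y_v}}$, and let $|u|$ be the number of nodes $v$ with $u_v\ne0$. At most $R^j$ vectors $u$ have $|u|\le j$, for $0\le j\le D$. Define
\[
\Psi(y):=\sum_{|u|\le D}\pE[\chi_u]\,\chi_u(y)\,,\qquad\mathcal L(Y):=\E_{\alpha,\beta}\big[\Psi(\beta[\alpha])\,Y(\alpha,\beta)\big]\,,
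\]
where $\alpha$ and $\beta$ are uniform and independent. Since $|\pE[\chi_u]|\le1$, we have $|\Psi|\le R^D$. For uniform $y$ and any function $F$ of at most $D$ nodes, orthonormality of the $\chi_u$ gives $\E_y[\Psi(y)F(y)]=\pE[F]$. As $\beta[\alpha]$ is uniform,
\begin{equation}\label{eq:L}
\mathcal L(\Lambda X-1)=\Lambda\,\pE[\viol]-1\,.
\end{equation}
We will use the hypercontractive inequality \cite[Theorem 9.21]{OD}: a polynomial $\xi$ of degree at most $j$ in independent uniform signs satisfies $\|\xi\|_p\le(p-1)^{j/2}\|\xi\|_2$ for $p\ge2$, where $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

\begin{lemma}\label{lem:rect}
If $Y(\alpha,\beta)=Y_1(\alpha)Y_2(\beta)$, where $Y_1$ and $Y_2$ take values in $[0,1]$, then $\mathcal L(Y)\ge-2R^{-D}$.
\end{lemma}
\begin{proof}
By \eqref{eq:R}, we have $q\ge R^{16}$.

\emph{Step 1: partitioning the labelings.}
Give each $\alpha$ the mass $Y_1(\alpha)/q^{|V|}$. Repeat the following while the remaining mass is at least $q^{-D/4}$. Choose an inclusion-maximal set $I\subseteq V$ for which some value of $\alpha_I$ carries at least a $q^{-|I|/2}$ fraction of the remaining mass; the empty set has this property. Remove the remaining labelings with that value, and call them a \emph{piece}.

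The mass of the piece is at least $q^{-D/4-|I|/2}$ and at most $q^{-|I|}$. Hence $|I|\le D/2$. Let $\alpha$ be drawn from the piece in proportion to mass. Then $\alpha_I$ is constant, and the maximality of $I$ gives
\begin{equation}\label{eq:dense}
\Pr[\alpha_J=\bar\alpha]\le q^{-|J|/2}\le R^{-8|J|}\qquad\text{for all }J\subseteq V\setminus I\text{ and }\bar\alpha\in[q]^J\,.
\end{equation}
The mass left at the end is less than $R^{-4D}$, and so it contributes at least $-R^{-3D}$ to $\mathcal L(Y)$. The pieces have total mass at most $1$. It thus suffices to show, for $\alpha$ drawn from any one piece, that the negative part of $G(\beta):=\E_\alpha\Psi(\beta[\alpha])$ satisfies
\begin{equation}\label{eq:goal}
\E_\beta[G^-]\le R^{-3D}+R^{-D}\,.
\end{equation}

\emph{Step 2: conditioning on $I$.}
From now on, $u$ ranges over the vectors with $|u|\le D$ that vanish on $I$. Write $\Psi(y)=\sum_uc_u(y_I)\chi_u(y)$, where for $\zeta\in\Sigma^I$,
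\[
c_u(\zeta):=\sum_{u'\in\Sigma^I:\ |u'|+|u|\le D}\pE[\chi_{u'}\chi_u]\,\chi_{u'}(\zeta)\,.
\]
We always have $|c_u(\zeta)|\le|\Sigma|^{|I|}\le R^{D/2}$. If $|u|\le D/2$, then the sum runs over all $u'\in\Sigma^I$, and so $c_u(\zeta)=|\Sigma|^{|I|}\,\pE\big[\one[y_I=\zeta]\,\chi_u\big]$. This is an expectation under a probability distribution on at most $D$ nodes. Therefore $|c_u(\zeta)|\le c_0(\zeta)$ for $|u|\le D/2$.

Define
\[
\xi_u(\beta):=\E_\alpha\chi_u(\beta[\alpha])\,,\qquad\Xi:=\sum_{1\le|u|\le D/2}|\xi_u|\,,\qquad\Xi':=\sum_{D/2<|u|\le D}|\xi_u|\,.
\]
The vector $\zeta=\beta[\alpha]_I$ depends only on $\beta$. Hence
\[
G=\sum_uc_u(\zeta)\,\xi_u\ge c_0(\zeta)(1-\Xi)-R^{D/2}\,\Xi'\,.
\]
Together with $c_0\ge0$ and $|G|\le R^D$, this gives
\begin{equation}\label{eq:Gminus}
\E_\beta[G^-]\le R^D\Pr[\Xi>1]+R^{D/2}\,\E[\Xi']\,.
\end{equation}

\emph{Step 3: concentration.}
Let $u$ be nonzero exactly on $J$, with $|J|=j\ge1$. Then
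\[
\xi_u(\beta)=\sum_{\bar\alpha\in[q]^J}\Pr[\alpha_J=\bar\alpha]\prod_{v\in J}(-1)^{\pr{u_v}{\beta(v,\bar\alpha_v)}}\,.
\]
The signs $(-1)^{\pr{u_v}{\beta(v,i)}}$, for $v\in J$ and $i\in[q]$, are independent and uniform. So $\xi_u$ is a polynomial of degree $j$ in these signs, and \eqref{eq:dense} gives $\|\xi_u\|_2^2=\sum_{\bar\alpha}\Pr[\alpha_J=\bar\alpha]^2\le R^{-8j}$. It follows that
\[
\E[\Xi']\le\sum_{j>D/2}R^{j}R^{-4j}\le R^{-3D/2}\,.
\]
For $p:=R^2\ge4D$, hypercontractivity gives $\|\xi_u\|_p\le R^{-3j}$. Hence $\|\Xi\|_p\le\sum_{j\ge1}R^{-2j}\le1/R$. By Markov's inequality, $\Pr[\Xi>1]\le R^{-p}\le R^{-4D}$. Substituting both bounds into \eqref{eq:Gminus} proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By \eqref{eq:L} and Lemma~\ref{lem:local}, we have $\mathcal L(\Lambda X-1)\le-1/2$. Suppose $\Lambda X-1$ is a sum of $k$ nonnegative rank one matrices. There are at most $|V|^2$ constraints, so every summand has entries at most $\Lambda|V|^2$. It is therefore $\Lambda|V|^2$ times a matrix as in Lemma~\ref{lem:rect}. This gives $1/2\le2k\Lambda|V|^2R^{-D}$. Using $4|V|^2\le R^2$, $R\ge w^3$, $\Lambda\le w^D$, and $D\ge6$, we conclude that
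\[
k\ge R^{D-2}/\Lambda\ge w^{2D-6}\ge w^D\,.\qedhere
\]
\end{proof}

\section{Imbalanced edges}\label{sec:edge}

For exact formulations, the truncation argument can be replaced by one that uses only incidences between faces.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Take $K=2$ and $H=D$, where $D$ is the largest even integer with $w^{64}\le n-1$. Then $D=n^{\Omega(1)}$. Consider the test system of Lemma~\ref{lem:loc}, and let $E$ be the set of coordinates outside $\supp(x^0)$. The faces $\{x_e=0\}$ for $e\in E$, and the face $\{x_*=1\}$, all contain the vertex $x^0$.

Transfer these faces to the image of $Q$ by the lattice isomorphism, and take their preimages in $Q$. We get nonempty faces $F_e$ of $Q$ for $e\in E\cup\{*\}$. Each has the form $F_e=\{z\in Q\mid z(J_e)=0\}$ for some $J_e\subseteq[N]$. Choose a vertex $z^0$ of $Q$ above the vertex corresponding to $x^0$, and a point $z^\alpha\in Q$ above the vertex corresponding to $x^\alpha$. Then:
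\begin{itemize}
\item $z^0$ lies in every $F_e$, including $F_*$;
\item $z^\alpha\notin F_*$, while $z^\alpha\in F_e$ for all $e\in E\setminus\supp(x^\alpha)$;
\item $\bigcap_{e\in Z_\beta}F_e\subseteq F_*$ for every $\beta$, by \eqref{eq:valid}.
\end{itemize}
The cone $C:=\{h\in\ker(A)\mid h_j\ge0\text{ whenever }z^0_j=0\}$ is generated by the directions of the edges at $z^0$. Vectors in $C$ are nonnegative on every $J_e$. Let $\hat\kappa$ be the largest ratio between the absolute values of two nonzero entries of such an edge direction.

We claim that
\begin{equation}\label{eq:edge}
h(J_*)\le N\hat\kappa\sum_{e\in Z_\beta}h(J_e)\qquad\text{for all }h\in C\text{ and all }\beta\,.
\end{equation}
By linearity, we may assume that $h$ is an edge direction. If the sum on the right is zero, then the edge lies in $\bigcap_{e\in Z_\beta}F_e\subseteq F_*$, and the left side is zero too. Otherwise the sum is at least $\|h\|_\infty/\hat\kappa$, while $h(J_*)\le N\|h\|_\infty$.

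Write $z^\alpha-z^0\in C$ as a sum of edge directions. One of them, $g^\alpha$, has $g^\alpha(J_*)>0$. Scale it so that $\|g^\alpha\|_\infty=1$. Then $\hat\kappa\,g^\alpha(J_*)\ge1$, and $g^\alpha(J_e)\le N\,\one[x_e^\alpha>0]$ for $e\in E$. Let $Y(\alpha,\beta)$ be the slack of \eqref{eq:edge} at $h=g^\alpha$. By Lemma~\ref{lem:farkas}, $\rk(Y)\le N$. The identity
\[
N^2\hat\kappa^2X-1=\hat\kappa Y+N\hat\kappa^2\sum_{e\in E}\one[e\in Z_\beta]\big(N\,\one[x^\alpha_e>0]-g^\alpha(J_e)\big)+\big(\hat\kappa\,g^\alpha(J_*)-1\big)
\]
shows that $\rk(N^2\hat\kappa^2X-1)\le N+n^4+1$. By Theorem~\ref{thm:rank}, either $N+n^4+1\ge w^D$ or $N^2\hat\kappa^2>2^D/(2w)$. In both cases $N\hat\kappa\ge2^{D/3}$ for large $n$.
\end{proof}

\section{Further examples and convex objectives}\label{sec:further}

\subsection{Three-way transportation}

An $r\times s\times3$ \emph{transportation polytope} is the set of nonnegative arrays of that shape with prescribed sums along all axis-parallel lines. It describes a two-commodity flow in a complete bipartite graph, with the third slice holding the unused capacities.

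\begin{corollary}
For every $n$ there is an $r\times s\times3$ transportation polytope $P_n$, constructible in time polynomial in $n$, such that Theorem~\ref{thm:main} holds with $P_n$ in place of $\LOC_n$.
\end{corollary}
\begin{proof}
Given a polytope in standard form with integer data, De Loera and Onn \cite{DO} construct in polynomial time an $r\times s\times3$ transportation polytope that a coordinate projection maps bijectively onto it. Apply this to $\LOC_n$. A $\delta$-reformulation of $P_n$ becomes one of $\LOC_n$ when the costs of the erased coordinates are set to zero.
\end{proof}

\subsection{Markov decision processes}

Consider a Markov decision process with an initial state and an acyclic transition graph. Its \emph{occupancy polytope} has a nonnegative variable for each state-action pair, namely the probability that the pair is used. For each state, one equation says that these variables sum to the probability of reaching the state. For deterministic transitions this is a flow polytope.

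\begin{theorem}
There are a $\nu>0$ and an explicit infinite family of acyclic Markov decision processes, with every transition uniform over a set of states, that have the following property. If a member has $d$ state-action pairs, then every $2^{-d}$-reformulation of its occupancy polytope has $N\kappa(A)\ge2^{d^\nu}$.
\end{theorem}
\begin{proof}
Take the pointer system with $K=2$, $H=D$, and $q=w^{64}$. The process walks through the layers: chance picks the nodes and the controller picks their labels. Besides the initial state, there is a state $(v,i,v')$ for every $i\in[q]$ and all nodes $v,v'$ with $v'$ in the layer after $v$.

Initially, the controller either quits or picks a label in $[q]$ for the source. In state $(v,i,v')$, it picks a label in $[q]$ for $v'$. After label $j$ is picked for a node $v'$, the process stops if $v'$ is the sink. Otherwise it moves to $(v',j,v'')$, with $v''$ uniform in the next layer. We have $q\le d\le D^{O(1)}$.

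Let $*$ be the action of quitting, and let $x^0$ be the occupancy vector of the policy that quits. Let $x^\alpha$ be that of the policy that always picks label $\alpha_v$ for node $v$. Let $Z_\beta$ consist of the actions $j$ in states $(v,i,v')$ for which $\beta(v,i)$ and $\beta(v',j)$ violate the constraint of $(v,v')$. Apart from the initial state, the policy $\alpha$ reaches exactly the states $(v,\alpha_v,v')$. So the intersection matrix is the violation matrix.

For a point $x$ of the polytope, let $\sigma_\ell$ be the total value of the actions that pick a label $i$ for a node $v$ of layer $\ell$ with $\beta(v,i)$ active. Then $\sigma_0=1-x_*$ and $\sigma_{T+1}=0$. After such an action, chance picks the successor named by $\beta(v,i)$ with probability at least $1/w$. The next action then lies in $Z_\beta$ or is counted in $\sigma_{\ell+1}$. With $Z_\beta^\ell$ the part of $Z_\beta$ between layers $\ell$ and $\ell+1$, we get $\sigma_\ell\le w(\sigma_{\ell+1}+x(Z^\ell_\beta))$. Thus \eqref{eq:valid} holds with $\Gamma=w^{T+1}=2^{O(D^2\log D)}$.

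Let $D$ be large. We may assume that $N\le2^D$. Then $24\cdot2^{-d}\,\Gamma dN\le1$ and $2N^2+d+2<w^D$. Theorems~\ref{thm:trunc} and~\ref{thm:rank} give $4N^2\kappa(A)^2>2^D/(2w)$, and $D=d^{\Omega(1)}$.
\end{proof}

\subsection{Separable convex objectives}

Proximity arguments extend from linear to separable convex objectives \cite{HS}. One might therefore hope to gain from nonlinear terms, such as entropies or powers, in a reformulation. They change our bound by at most a factor $O(N)$.

\begin{corollary}
Let $\eps$, $\nu$, and $n$ be as in Theorem~\ref{thm:main}, and let $\delta>0$. Let $\pi$ be affine, and let $\omega(z)=\sum_{j=1}^N\omega_j(z_j)$ for closed proper convex functions $\omega_j:\R\to\R\cup\{+\infty\}$. Suppose that $\inf\{\omega(z)+\pr{c}{\pi(z)}\mid Az=b\}$ is within $\delta$ of $\min\{\pr cx\mid x\in\LOC_n\}$ whenever $\|c\|_\infty\le1$. Then
\[
48\,N^4\kappa(A)^2\ge n^{-5}\min\big\{\delta^{-(1-\eps)},2^{n^\nu}\big\}\,.
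\]
\end{corollary}
\begin{proof}
Let $r:=\omega+\delta$. The proof of Lemma~\ref{lem:geometry} applies on the convex set $\{z\mid Az=b,\ \omega(z)<\infty\}$, with the minimax theorem in place of LP duality. Since the infimum may not be attained, we use $3\delta$ in place of $2\delta$ in part (ii).

Taking $c=0$ shows that the infimum of $r$ subject to $Az=b$ lies in $[0,2\delta]$. A feasible program with a closed separable convex objective and linear equations has no duality gap \cite[Chapter 11]{Roc84}. A dual solution within $\delta$ of the optimum therefore gives a representation
\[
r(z)=r_0+\sum_{j=1}^N\tilde\omega_j(z_j)\qquad\text{whenever }Az=b\,,
\]
where $r_0\in[-\delta,2\delta]$ and each $\tilde\omega_j\ge0$ differs from $\omega_j$ by an affine function.

Let $Q'$ be the set of solutions of $Az=b$ in which each $z_j$ lies in the closed interval $\{\tilde\omega_j\le4\delta\}$. It contains every solution with $r\le3\delta$, and $r\le6N\delta$ on $Q'$. By the two parts of the lemma, $\pi(Q')$ and $\LOC_n$ are within Hausdorff distance $6N\delta$ in the $\ell_1$-norm. So $Q'$, with objective $\pr{c}{\pi(z)}$, is a $6N\delta$-reformulation. Its standard form has at most $2N$ variables and circuit imbalance $\kappa(A)$. Now apply Theorem~\ref{thm:main}.
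\end{proof}

\end{document}
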